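# Dimension-Free Bounds on the Landscape of Nonconvex Block Constrained Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a quadratic form is maximized over $m$ centered ellipsoids, or over a product of $m$ balls, the number of local maxima can grow with the dimension. We prove that at any fixed resolution this growth disappears. At most $O_m(\epsilon^{-(m-1)/2})$ local maxima can be pairwise separated by valleys deeper than $\epsilon$ times the optimal value, whatever the dimension and the conditioning. The order $\epsilon^{-(m-2)/2}$ is attained. Counting mod 2 homology in all degrees, the superlevel sets have $O_m(\epsilon^{-m})$ features of this depth, and this bound is sharp. We also show that $m$ homogeneous quadratic inequalities with condition number $\kappa$ define a subset of the sphere with total Betti number $O_m(\kappa^{m-1})$, which is sharp as well. Finally, we show that the peaks and the passes between them can be recovered from $m+1$ leading eigenvectors of the Lagrangian. For a convex objective and a fixed number of balls, this gives a randomized algorithm that connects any two feasible points by a nearly highest path, in time nearly linear in the data and polynomial in $1/\epsilon$.

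## 1 Introduction

The subject of this paper is the block constrained quadratic problem

$$\max_{x_i\in\mathbb R^{n_i}}\ \Big\|\sum_{i=1}^m A_ix_i\Big\|^2\qquad s.t.\quad \|x_i\|^2\le1,\quad i=1,\dots,m, \tag{PN}$$

and its generalization, the *quadratically convex constrained quadratic problem*

$$\max_{x\in\mathbb R^n}\ f(x)=x^T\mathcal Ax\qquad s.t.\quad x^T\mathcal B_ix\le 1,\quad i=1,\dots,m, \tag{QCCQP}$$

where $\mathcal B_i\succeq0$ and $\sum_i\mathcal B_i\succ0$. We denote the optimal value by $Opt$, and assume that $Opt>0$ and $m\ge2$.

Shtern and Ben-Tal [22] study (PN) as a common model for MAX-CUT, spin glasses, unimodular codes and worst case noise in estimation. They approach it by block-wise ascent, started from a point in the null space of the Lagrangian at the optimal dual multiplier. This null space contains the global solution when the SDP relaxation is tight. For $m\ge3$ the relaxation may have a gap, and two questions arise. How many essentially different peaks does an ascent method face? Does the Lagrangian still locate them?

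For the trust region subproblem, Martínez [21] proved that there is at most one local optimum which is not global. For general $m$, the bounds known to us grow with the dimension. A generic instance of (PN) has $\prod_i 2n_i$ complex stationary points with all constraints active [12]. Barvinok [5] bounded the total Betti number of a set defined by $m$ quadratic inequalities by $n^{O(m)}$, and Lerario [19] obtained $O(n)^{m-1}$ for an intersection of $m$ quadrics. Counts which ignore shallow features [10, 13], or which use a condition number [20], apply to far more general functions, but their exponents grow with the number of variables.

We show that for (QCCQP) the dimension can be removed altogether. Table 1 summarizes the results. Depth is measured relative to $Opt$, homology has coefficients in $\mathbb Z_2$, and $O_m$ hides a factor of at most $m^{O(m)}$. The lower bounds hold up to a positive factor depending on $m$, and come from instances of (PN).

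Table 1: Summary of the bounds

| Quantity | Upper bound | Lower bound |
|---|---|---|
| Local maxima separated by valleys deeper than $\epsilon$ | $O_m(\epsilon^{-(m-1)/2})$ | $\epsilon^{-(m-2)/2}$ |
| Features of depth $\epsilon$, all degrees together | $O_m(\epsilon^{-m})$ | $\epsilon^{-m}$ |
| Total Betti number of $m$ homogeneous quadratic inequalities on the sphere, with condition number $\kappa$ | $O_m(\kappa^{m-1})$ | $\kappa^{m-1}$ |

The phenomenon is specific to quadratic data. The cubic $\sum_j x_j^3$ over a single ball has $n$ global maxima of value 1, and every path between two of them descends to $1/\sqrt2$ or lower.

Our starting point is the duality of Agrachev [1] and of Agrachev and Lerario [2], which relates the homology of a quadratic system to the inertia of its linear combinations. Two observations make it dimension-free. First, a deep feature requires a wide gap in the spectrum of the Lagrangian, and a bounded interval has room for few wide gaps. Second, a feature of low degree involves only the leading eigenvalues. These are differences of convex functions, which halves the exponent.

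We then turn to the second question. For fixed $m$, feasibility, optimization and Betti numbers can be handled in polynomial time, with a degree that grows with $m$ [4, 6, 7, 16]. The trust region subproblem can be solved in nearly linear time [17]. General algorithms for connecting two feasible points are exponential in $n$ [11]. We prove that the $m+1$ leading eigenvectors of the Lagrangian, taken over a grid of multipliers, reproduce both the peaks and the passes between them. For (PN) with fixed $m$, this yields an approximate roadmap in time nearly linear in the data and polynomial in $1/\epsilon$.

**Paper organization.** Section 2 defines the quantities we count. Section 3 relates them to the eigenvalues of the Lagrangian. Section 4 proves the upper bounds, and Section 5 the lower bounds. Section 6 presents the roadmap.

## 2 The Landscape of a QCCQP

**Assumption 2.1.** We have $m\ge2$, $\mathcal B_i\succeq0$ and $\sum_i\mathcal B_i\succ0$. The matrix $\mathcal A$ is symmetric, possibly indefinite, and $Opt>0$.

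Let $C$ be the feasible set. For $t>0$ let

$$C(t)=\{x\in C: f(x)\ge t\cdot Opt\}.$$

**Definition 2.1.** Points $x^1,\dots,x^p\in C$ are *$\epsilon$-separated* if, for $a\ne b$, every path in $C$ from $x^a$ to $x^b$ contains a point at which $f<\min\{f(x^a),f(x^b)\}-\epsilon\cdot Opt$.

All homology groups have coefficients in $\mathbb Z_2$. As $t$ decreases, the inclusions of the sets $C(t)$ induce maps between the reduced groups $\tilde H_k(C(t))$. Since the family is semialgebraic, this system decomposes into finitely many *intervals* contained in $(0,1]$. Each records the levels at which one class is alive [15]. The rank of the map between two levels is the number of intervals containing both.

**Definition 2.2.** For $k\ge0$ and $0<\epsilon\le1$, $N_k(\epsilon)$ is the number of intervals of degree $k$ and length at least $\epsilon$. These are the *features of depth $\epsilon$*.

**Lemma 2.1.** *An $\epsilon$-separated family has at most $N_0(\epsilon)+1$ points.*

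*Proof.* Suppose $p\ge2$, and let $t_a=f(x^a)/Opt$. Considering paths through the origin shows that $t_a>\epsilon$. Let $Y_a$ be the component of $C(t_a-\epsilon)$ containing $x^a$. By separation, the sets $Y_a$ are pairwise disjoint.

In degree zero, each new component opens an interval, and when components merge only the oldest interval continues. The interval carried by $Y_a$ contains $[t_a-\epsilon,t_a]$. Disjointness makes these intervals distinct, and reduced homology omits only one interval. □

We count intervals algebraically. A *grid* is a sequence $t_1<\dots<t_I$ in $(0,1]$ with constant step $h\le1$. Let $V(t)$ be finite dimensional spaces with compatible maps $V(t)\to V(t')$ for $t\le t'$. Their *module* is the $\mathbb Z_2[z]$-module $M=\bigoplus_iV(t_i)$, in which $z$ maps each summand to the next and the last one to zero.

Let $n_a(M)$ be the minimal number of generators of $z^aM$. It equals the number of Jordan blocks of $z$ of size greater than $a$, that is, the number of intervals containing more than $a$ grid points. Part (iii) below is a discrete form of the subadditivity theorem of [10].

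**Lemma 2.2.** *For finite dimensional $\mathbb Z_2[z]$-modules the following hold.*

*(i) The number $n_a$ does not increase on passing to a submodule or a quotient.*

*(ii) If $z^a:M\to M$ factors through a module $M'$, then $n_a(M)\le n_0(M')$.*

*(iii) If $M'\to M\to M''$ is exact, then $n_{a+b}(M)\le n_a(M')+n_b(M'')$.*

*Proof.* See Appendix A. □

## 3 The Landscape and the Lagrangian

After a linear change of variables and a scaling of $\mathcal A$, we may assume that

$$\sum_i\mathcal B_i=I,\qquad Opt=m.$$

Let $S$ be the unit sphere of $\mathbb R^n$, and define

$$R(x)=\frac{x^T\mathcal Ax}{m\max_i x^T\mathcal B_ix},\qquad Z(t)=\{x\in S:R(x)\ge t\}.$$

For $t>0$, pushing points radially to the boundary of $C$ is a deformation retraction of $C(t)$. Hence $x\mapsto x/\|x\|$ is a homotopy equivalence $C(t)\to Z(t)$, compatible with the inclusions.

We write multipliers as $\mu_i=\nu_i+t$, where $\nu$ belongs to the space $\mathcal V=\{\nu\in\mathbb R^m:\sum_i\nu_i=0\}$ of dimension $m-1$. Set

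$$L(\nu)=\mathcal A-\sum_i\nu_i\mathcal B_i,\qquad g(\nu)=\max_i(-\nu_i),\qquad D(t)=\{\nu\in\mathcal V:g(\nu)\le t\}.$$

The Lagrangian matrix $\mathcal A-\sum_i\mu_i\mathcal B_i$ equals $L(\nu)-tI$. As $\nu$ ranges over $D(t)$, $\mu$ ranges over the simplex $\{\mu\ge0:\sum_i\mu_i=mt\}$. Therefore, for $x\in S$ and $t>0$,

$$\min_{\nu\in D(t)}x^T(L(\nu)-tI)x=(R(x)-t)\cdot m\max_ix^T\mathcal B_ix,\qquad m\max_ix^T\mathcal B_ix\ge1. \tag{1}$$

Let $\lambda_1(\nu)\ge\dots\ge\lambda_n(\nu)$ be the eigenvalues of $L(\nu)$. Define

$$\varphi_j=\max\{g,\lambda_j\}\quad(1\le j\le n),\qquad \varphi_{n+1}=g,\qquad O_j(t)=\{\nu\in\mathcal V:\varphi_j(\nu)<t\},$$

and $O_0(t)=\emptyset$. The open sets $O_j(t)$ increase with both $j$ and $t$. Each $\varphi_j$ is 1-Lipschitz, because $\|\sum_i\nu_i\mathcal B_i\|\le\max_i|\nu_i|$.

Fix a grid. Let $M^k$ be the module of the cohomology groups $\tilde H^k(C(t))$, which have the same intervals as the homology groups. Let $M^{j,p}$ be the module of $H_p(O_j(t),O_{j-1}(t))$, with $M^{j,p}=0$ for $j>n+1$. The next result is a version of the spectral sequences of [1, 2] that keeps track of the level.

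**Proposition 3.1.** *Under Assumption 2.1, for all integers $k,a\ge0$,*

$$n_{ma}(M^k)\le\sum_{p=0}^{m-1}n_a\big(M^{k+2+p,\,p}\big).$$

*Proof.* We use excision, Alexander duality and the mod 2 Thom isomorphism [23]. Consider the open sets

$$P_0(t)=\{(\nu,x)\in\mathcal V\times\mathbb R^n:\ g(\nu)<t,\ x^TL(\nu)x<t\|x\|^2\},$$

$$P_j(t)=P_0(t)\cup\big(O_j(t)\times\mathbb R^n\big),\qquad j=1,\dots,n+1.$$

They increase with $j$ and $t$. We omit $t$ from the notation.

*Step 1.* By (1), the projection of $P_0$ to $\mathbb R^n$ has image $\{x\ne0:R(x)<t\}$, and its fibers are convex. Since $P_0$ is open, a partition of unity gives a continuous section. Straight lines in the fibers retract $P_0$ onto this section. Thus $P_0$ is homotopy equivalent to $S\setminus Z(t)$. The set $P_{n+1}=\{g<t\}\times\mathbb R^n$ is convex and nonempty. With the convention $\tilde H_{-1}(\emptyset)=\mathbb Z_2$, Alexander duality gives

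$$\tilde H^k(C(t))\cong\tilde H_{n-2-k}(P_0)\cong H_{n-1-k}(P_{n+1},P_0). \tag{2}$$

These isomorphisms commute with the maps induced by increasing $t$.

*Step 2.* We claim that, also compatibly with $t$,

$$H_i(P_j,P_{j-1})\cong H_{i-(n+1-j)}(O_j,O_{j-1}),\qquad j=1,\dots,n+1. \tag{3}$$

Let $G_j=\{\nu:\lambda_{j-1}(\nu)>\lambda_j(\nu)\}$ for $2\le j\le n$, and let $G_1=G_{n+1}=\mathcal V$. Over $G_j$, the eigenvectors of $\lambda_j,\dots,\lambda_n$ span a vector bundle $E_j$ of rank $n+1-j$. Neither $G_j$ nor $E_j$ depends on $t$.

Put $O'=O_j\cap G_j$ and $O''=O_{j-1}\cap G_j$. Since $O_j\setminus O_{j-1}\subset G_j$, the open sets $O'\times\mathbb R^n$ and $P_{j-1}$ cover $P_j$. By excision,

$$H_i(P_j,P_{j-1})\cong H_i(O'\times\mathbb R^n,W),\qquad W=P_{j-1}\cap(O'\times\mathbb R^n).$$

Now shrink to zero the component of $x$ orthogonal to $E_j$. This homotopy preserves $W$. Over $O''$ this is clear. Over $O'\setminus O''$ it holds because $L(\nu)-tI$ is positive semidefinite on $E_j^\perp$ and negative definite on $E_j$. The pair therefore retracts to

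$$\big(E_j|_{O'},\ (E_j\setminus0)|_{O'}\cup E_j|_{O''}\big).$$

By the Thom isomorphism its homology is $H_{i-(n+1-j)}(O',O'')$, and a second excision gives (3). Every map used is induced by an inclusion or by the Thom class of the fixed bundle $E_j$, so (3) is compatible with $t$.

*Step 3.* Take $i=n-1-k$. The right side of (3) then has degree $p=j-k-2$. It vanishes unless $0\le p\le m-1$, since $O_j$ and $O_{j-1}$ are open in a space of dimension $m-1$. Apply Lemma 2.2(iii), for $j=1,\dots,n+1$, to

$$H_i(P_{j-1},P_0)\to H_i(P_j,P_0)\to H_i(P_j,P_{j-1}).$$

Use $b=a$ for the at most $m$ indices with $0\le p\le m-1$, and $b=0$ for the others. Together with (2), this proves the proposition. □

## 4 Dimension-Free Bounds

For $0<r\le1$, let $\mathcal T_r$ be the standard triangulation of a cubical lattice in $\mathcal V$, scaled so that its top simplices have diameter $r$. The set $D(2)$ lies in the ball of radius $2m$. The number of simplices of $\mathcal T_r$, of all dimensions, that meet the ball of radius $2m+1$ is $O_m(r^{-(m-1)})$.

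### 4.1 Features of All Degrees

**Theorem 4.1.** *Let Assumption 2.1 hold and let $0<\epsilon\le1$. Then:*

*(i) $\sum_{k\ge0}N_k(\epsilon)=O_m(\epsilon^{-m})$.*

*(ii) For each $t>0$, the number of intervals of all degrees that contain $[t,t+\epsilon]$ is $O_m(\epsilon^{-(m-1)})$.*

*Proof.* Consider a grid with $I$ points and step $h=\epsilon/(2m+2)$. Let $K_j(t)$ be the subcomplex of $\mathcal T_h$ spanned by the vertices at which $\varphi_j<t$. Since $\varphi_j$ is 1-Lipschitz,

$$O_j(t)\subset K_j(t+h)\subset O_j(t+2h).$$

Hence, for $j\ge2$, the map $z^2$ on $M^{j,p}$ factors through the module of $H_p(K_j(t+h),K_{j-1}(t+h))$.

This module is a quotient of a submodule of the module of relative $p$-chains. The latter is a direct sum of cyclic modules, one for each $p$-simplex $\tau$ such that

$$\tau\in K_j(t_i+h)\quad\text{and}\quad\tau\notin K_{j-1}(t_i+h) \tag{4}$$

for some grid point $t_i$. By Lemma 2.2, $n_2(M^{j,p})$ is at most the number of these simplices.

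For given $\tau$ and $t_i$, condition (4) holds for at most one $j$, because the complexes are nested. It also forces $\tau\subset D(2)$. Summing over $j$ and $p$ and using Proposition 3.1, we obtain a bound in which $n$ no longer appears:

$$\sum_{k\ge0}n_{2m}(M^k)\le\sum_{j\ge2,\ p\ge0}n_2(M^{j,p})\le I\cdot O_m(h^{-(m-1)}). \tag{5}$$

For (i), take all multiples of $h$ in $(0,1]$. Then $I\le1/h$, and every interval of length at least $\epsilon$ contains more than $2m$ grid points. For (ii), we may assume $t+\epsilon\le1$, and we take the grid $t,t+h,\dots,t+\epsilon$, with $I=2m+3$. □

### 4.2 Local Maxima and Features of Low Degree

For a difference of convex functions, a mesh of size $\sqrt h$ can replace the mesh of size $h$, provided that it is placed in the domain of a proximal map. This choice of mesh comes from the approximation of convex bodies by polytopes, due to Dudley [14] and to Bronshtein and Ivanov [8].

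**Lemma 4.2.** *Let $\varphi=u-v$, where $u,v$ are convex and $\Lambda$-Lipschitz on $\mathcal V$ with $\Lambda\ge1$, and suppose that $\varphi\ge g$. For a grid with step $h$, the module $M$ of $H_*(\{\varphi<t\})$ satisfies*

$$n_2(M)=O_m\big((\Lambda/h)^{(m-1)/2}\big).$$

*Proof.* Let $w=(u+v)/(2\Lambda)$ and $r=\sqrt{h/(2\Lambda)}$. For each vertex $y$ of $\mathcal T_r$ let $p(y)=\operatorname{prox}_w(y)$. Then $\xi(y)=y-p(y)$ is a subgradient of $w$ at $p(y)$, and $\|\xi(y)\|\le1$. Let $\pi:\mathcal V\to\mathcal V$ and $\psi:\mathcal V\to\mathbb R$ be affine on each simplex, with vertex values $p(y)$ and $\varphi(p(y))$.

Consider a point $\sum_a\theta_ay_a$ of a simplex with vertices $y_0,y_1,\dots$, and write $p_a=p(y_a)$, $\xi_a=\xi(y_a)$. The subgradient inequalities at $p_0$ and at $p_a$ give

$$\sum_a\theta_aw(p_a)-w\Big(\sum_a\theta_ap_a\Big)\le\sum_a\theta_a(\xi_a-\xi_0)^T(p_a-p_0)\le\frac{r^2}{4}.$$

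The last step holds because the two factors add up to $y_a-y_0$. The corresponding Jensen gaps of $u$ and $v$ are nonnegative, and their sum is at most $2\Lambda r^2=h$. Consequently $|\varphi\circ\pi-\psi|\le h$, and

$$\{\varphi\circ\pi<t\}\subset\{\psi<t+h\}\subset\{\varphi\circ\pi<t+2h\}.$$

The middle set deformation retracts onto the subcomplex spanned by the vertices with $\psi<t+h$. As $t+h\le2$, these vertices satisfy $p(y)\in D(2)$, so they lie in the ball of radius $2m+1$. The chain module of these subcomplexes has one generator per simplex. By Lemma 2.2, the module $M'$ of $H_*(\{\varphi\circ\pi<t\})$ satisfies $n_2(M')=O_m(r^{-(m-1)})$.

It remains to show that $M$ is a quotient of $M'$. We have $\|\pi(y)-y\|\le1$ everywhere, so $\pi$ is proper and has degree one. For an open set $O\subset\mathcal V$ and a compactly supported cohomology class $\alpha$ on $O$, it follows that

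$$\pi_*\big(\pi^*\alpha\frown[\pi^{-1}(O)]\big)=\alpha\frown[O].$$

By Poincaré duality, every homology class of $O$ has the form $\alpha\frown[O]$. Thus $\pi_*:H_*(\pi^{-1}(O))\to H_*(O)$ is onto. Taking $O=\{\varphi<t\}$ completes the proof. □

For a symmetric matrix $G$, let $\sigma_j(G)$ denote the sum of its $j$ largest eigenvalues, with $\sigma_0=0$. By Ky Fan's principle, $\sigma_j(G)$ is the maximal trace of $G$ on a $j$-dimensional subspace. In particular it is convex in $G$.

**Theorem 4.3.** *Let Assumption 2.1 hold and let $0<\epsilon\le1$. For every $k\ge0$,*

$$N_k(\epsilon)=O_m\Big(\Big(\frac{k+1}{\epsilon}\Big)^{(m-1)/2}\Big).$$

*In particular, every $\epsilon$-separated family has $O_m(\epsilon^{-(m-1)/2})$ points.*

*Proof.* For $j\le n$,

$$\varphi_j=\max\{g+\sigma_{j-1}(L),\ \sigma_j(L)\}-\sigma_{j-1}(L)$$

is a difference of two convex $j$-Lipschitz functions. So is $\varphi_{n+1}=g$. Use the grid of all multiples of $h=\epsilon/(4m+2)$ in $(0,1]$. Apply Lemmas 2.2(iii) and 4.2 to the exact sequence

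$$H_p(O_j)\to H_p(O_j,O_{j-1})\to H_{p-1}(O_{j-1}).$$

This gives $n_4(M^{j,p})=O_m((j/h)^{(m-1)/2})$. Proposition 3.1 with $a=4$ involves only indices $j\le k+m+1$. Since $N_k(\epsilon)\le n_{4m}(M^k)$, the first claim follows. The second follows from Lemma 2.1. □

### 4.3 Systems of Quadratic Inequalities

Let $Q_1,\dots,Q_m$ be arbitrary symmetric matrices, with $m\ge2$, and let

$$X=\{x\in S:x^TQ_ix\le0,\ i=1,\dots,m\}.$$

The system is *degenerate* if $\sum_i\theta_iQ_ix=0$ for some $x\in X$ and some $\theta\ge0$ with $\sum_i\theta_i=1$. This is the failure of the Mangasarian–Fromovitz constraint qualification. We equip systems with the norm $\max_i\|Q_i\|$, where $\|Q_i\|$ is the spectral norm. The *condition number* $\kappa\ge1$ of a nondegenerate system is its norm divided by its distance to the degenerate systems.

**Corollary 4.4.** *For a nondegenerate system in any number of variables, the sum of the mod 2 Betti numbers of $X$ is $O_m(\kappa^{m-1})$. The number of connected components of $X$ is $O_m(\kappa^{(m-1)/2})$.*

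*Proof.* Assume that $X\neq\emptyset$ and that the system has norm 1. Let $F(x)=\max_ix^TQ_ix$, $X(s)=\{x\in S:F(x)\le s\}$ and $\delta=1/(2\kappa)$.

For $0\le s\le\delta$ the system $(Q_i-sI)_i$ is nondegenerate. By Gordan's theorem, each $x\in S$ with $0\le F(x)\le\delta$ has a tangent direction along which all forms attaining $F(x)$ strictly decrease. A partition of unity combines these directions into a smooth vector field along which $F$ decreases at a uniform rate on this compact set. Its flow retracts $X(\delta)$ onto $X$.

Now take $\mathcal A=I$ and $\mathcal B_i=2I+Q_i$ in (QCCQP), so that $0<Opt\le1$. Radial projection is a homotopy equivalence from $\{x\in C:f(x)\ge1/(2+s)\}$ to $X(s)$. The relative levels corresponding to $s=0$ and $s=\delta$ differ by at least $\delta/6$, and the map between their homology groups is an isomorphism. Apply Theorems 4.1(ii) and 4.3 with $\epsilon=\delta/6$. □

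*Remark 4.1.* Linear terms are covered by homogenization. A subset of the unit ball defined by $m-1$ inhomogeneous quadratic inequalities becomes a system of $m$ homogeneous inequalities in $(x,s)$, one of which is $\|x\|^2-s^2\le0$. Its solution set on the sphere consists of two disjoint copies of the original set.

## 5 Lower Bounds for Problem (PN)

In (PN), the matrix $\mathcal B_i$ is the projection onto block $i$, and $\mathcal A$ may be any positive semidefinite matrix. Below, $c_m$ denotes a positive constant depending only on $m$.

### 5.1 Features of All Degrees

**Theorem 5.1.** *Let $m\ge2$. For every sufficiently small $\epsilon$ there is an instance of (PN) with $\sum_kN_k(\epsilon)\ge c_m\epsilon^{-m}$, in which at least $c_m\epsilon^{-(m-1)}$ intervals contain a common segment of length $\epsilon$. There are also systems of $m$ inequalities with arbitrarily large $\kappa$ and total Betti number at least $c_m\kappa^{m-1}$.*

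*Proof.* Let every block have size $\ell\ge2$, and let $f(x)=\sum_{i=1}^m\sum_{a=1}^\ell a\,x_{i,a}^2$. Then $Opt=m\ell$. For $c\in\{0,\dots,\ell-2\}^m$, put $T=\sum_ic_i+m-1$ and

$$\Sigma_c=\{x:\ \|x_i\|=1,\ x_{i,a}=0\text{ for }a\le c_i,\ \ i=1,\dots,m\},$$

$$Y_c=\{x:\ x_{i,c_i+1}\ge0,\ x_{i,a}=0\text{ for }a>c_i+1,\ \ i=1,\dots,m\}.$$

The set $\Sigma_c$ is a product of spheres of total dimension $m\ell-T-1\ge1$. On it we have $f\ge T+1$.

Let $\Omega=\{x\in\mathbb R^n:f(x)>T\max_i\|x_i\|^2\}$. A point of $Y_c$ with some $x_{i,c_i+1}=0$ is not in $\Omega$. Hence $Y_c\cap\Omega$ is a submanifold without boundary that is closed in $\Omega$. It meets $\Sigma_c$ transversally in one point. It misses $\Sigma_{c'}$ for every other $c'$ with the same sum, since then $c'_i>c_i$ for some $i$.

By mod 2 intersection numbers, the cycles $\Sigma_c$ with a given $T$ are linearly independent in $H_*(\Omega)$. They are therefore independent in the homology of $\{x\in C:f(x)\ge T+\frac12\}\subset\Omega$. Different values of $T$ give different degrees. We obtain $(\ell-1)^m$ intervals of length at least $1/(2m\ell)$, and some value of $T$ accounts for at least $(\ell-1)^m/(m\ell)$ of them. Taking $\ell=\lfloor1/(2m\epsilon)\rfloor$ proves the first claim.

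For this value of $T$, let $T'=T+\frac12$ and $Q_i=T'\mathcal B_i-\mathcal A$. This system has norm at most $m\ell$, and the total Betti number of $X$ is at least $(\ell-1)^m/(m\ell)$. Suppose that a degenerate system lies within distance $\delta$. Then some $x\in S$ and some convex weights $\theta$ satisfy

$$x^TQ_ix\le\delta\quad\forall i,\qquad\Big\|\sum_i\theta_iQ_ix\Big\|\le\delta.$$

The nonnegative numbers $\theta_i(\delta-x^TQ_ix)$ thus have sum at most $2\delta$. Put $\mu=T'\theta$, and note that some block has squared norm at least $1/m$. There are two cases for each $i$.

- If $\|x_i\|^2\le1/(2m)$, comparison with that block gives $\delta-x^TQ_ix\ge T'/(2m)$. Hence $0\le\mu_i\le4m\delta$.
- Otherwise, the norm inequality restricted to block $i$ puts $\mu_i$ within $\sqrt{2m}\,\delta$ of an integer.

So $T'=\sum_i\mu_i$ is within $4m^2\delta$ of an integer, which forces $\delta\ge1/(8m^2)$. Thus $\kappa\le8m^3\ell$. Finally, $\kappa\to\infty$ as $\ell\to\infty$, by Corollary 4.4. □

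### 5.2 Local Maxima

The next construction places $m-2$ blocks at local, non-global solutions of their trust region subproblems.

**Theorem 5.2.** *Let $m\ge3$. For every sufficiently small $\epsilon$ there is an instance of (PN) with at least $c_m\epsilon^{-(m-2)/2}$ local maxima that are $\epsilon$-separated.*

*Proof.* For $r\in[0,\frac35]$ and $\gamma\in[1,2]$ let

$$\psi(r,\gamma)=4(1-r^2)-2\sqrt{1-r^2}+2r\sqrt\gamma,\qquad V(\gamma)=\max_r\psi(r,\gamma).$$

We have $\partial_r\psi=2(\sqrt\gamma-r\mu(r))$, where $\mu(r)=4-(1-r^2)^{-1/2}$. The function $r\mu(r)$ has derivative $4-(1-r^2)^{-3/2}>0$, and it rises from $0$ to $1.65>\sqrt2$. The maximizer $r(\gamma)$ is therefore unique, interior and smooth, with $r'(\gamma)>0$. Moreover $V'(\gamma)=1/\mu(r(\gamma))$, so $V''>0$. Hence there is an absolute constant $c\in(0,1]$ such that

$$V''(\gamma)\ge2c,\qquad\psi(\tfrac35,\gamma)\le V(\gamma)-c\qquad\forall\gamma\in[1,2].$$

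Let $d=m-2$ and $\mathcal G=\{1+\frac1\ell,1+\frac2\ell,\dots,2\}^d$. The blocks are $(w_i,v_i)\in\mathbb R\times\mathbb R^{\mathcal G}$ for $i=1,\dots,d$, a scalar $s$, and a vector $y\in\mathbb R^{\mathcal G}$. Define

$$f_0(x)=\sum_{i=1}^d\Big[4w_i^2-2sw_i+\sum_{a\in\mathcal G}\big(2\sqrt{a_i}\,v_{i,a}y_a-V(a_i)y_a^2\big)\Big].$$

The norm of this form is bounded in terms of $m$ only. Choose $\beta$, depending only on $m$, so that $\beta-1$ exceeds both this norm and the Lipschitz constant of $f_0$ on $C$. The objective $f=\beta\|x\|^2+f_0$ is positive definite, and $Opt\le2\beta m$.

For $x\in C$ with nonzero blocks, let $\hat x$ be obtained by normalizing each block. Since $\|x-\hat x\|\le\sum_i(1-\|x_i\|^2)$,

$$f(x)\le\beta m+f_0(\hat x)-\sum_{i=1}^m(1-\|x_i\|^2). \tag{6}$$

Suppose that $\hat s=1$ and that all $\hat w_i\ge\frac45$. Put $p_a=\hat y_a^2$ and $\gamma=\sum_ap_aa$. The Cauchy–Schwarz inequality and the strong convexity of $V$ give

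$$f_0(\hat x)\le\sum_{i=1}^d\big[\psi(\|\hat v_i\|,\gamma_i)-V(\gamma_i)\big]-c\sum_{a}p_a\|a-\gamma\|^2. \tag{7}$$

The last sum equals $\frac12\sum_{a,a'}p_ap_{a'}\|a-a'\|^2$. For each $a$ it is therefore at least $p_a(1-p_a)/\ell^2$.

For $a\in\mathcal G$, define $x^a$ by $s=1$, $y=e_a$, $v_i=r(a_i)e_a$ and $w_i=\sqrt{1-r(a_i)^2}$. Then $f(x^a)=\beta m$. The point $x^a$ lies in the relatively open set

$$W_a=\big\{x\in C:\ s>\tfrac12,\ \ \hat y_a^2>\tfrac12,\ \ \|x_i\|>\tfrac12\ (i\le m),\ \ \hat w_i>\tfrac45\ (i\le d)\big\},$$

and these sets are pairwise disjoint. By (6) and (7), $f\le\beta m$ on $W_a$, so $x^a$ is a local maximum. On the relative boundary of $W_a$ one of the defining inequalities is an equality, and (6) and (7) give $f\le\beta m-c/(4\ell^2)$.

The $\ell^{m-2}$ points $x^a$ are thus $\epsilon$-separated whenever $\epsilon<c/(8\beta m\ell^2)$. Take the largest such $\ell$. □

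## 6 A Lagrangian Guided Roadmap

The starting point used in [22] comes from one multiplier. We now let the multiplier vary and keep $m+1$ leading eigenvectors.

In this section $\sum_i\mathcal B_i=I$ and $n\ge m+1$. The scaling $Opt=m$ is not needed, since (1) holds without it. We write $P_E$ for the orthogonal projection onto a subspace $E$, and $G|_E$ for the restriction of a quadratic form to $E$.

We use the following theorem of Browder [9]. If $D\subset\mathbb R^m$ is nonempty, compact and convex, and $F:[0,1]\times D\to D$ is continuous, then the set $\{(a,\nu):F(a,\nu)=\nu\}$ has a connected component meeting both $a=0$ and $a=1$. The lemma below is related to the index condition for solvability of quadratic equations in [3, Chapter 20], but it needs no lower bound on the index.

**Lemma 6.1.** *Let $t,\delta>0$. Let $x:[0,1]\to Z(t)$ be a Lipschitz path, and let $\Gamma(a,\nu)\succeq0$ be Lipschitz on $[0,1]\times D(t)$. Suppose that for all $a$ and $\nu$,*

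$$\sigma_{m+1}(L(\nu)-\Gamma(a,\nu))>\sigma_{m+1}(L(\nu))-\delta,\qquad x(0)^T\Gamma(0,\nu)x(0)<\delta. \tag{8}$$

*Put $G(a,\nu)=L(\nu)-\Gamma(a,\nu)-(t-\delta)I$. Call $s\in S$ admissible at $a$ if $s^TG(a,\nu)s>0$ for some $\nu\in D(t)$. Then:*

*(i) There is a compact connected set $Y\subset Z(t-\delta)$ of admissible vectors that contains $x(0)$ and a vector admissible at $1$.*

*(ii) If also $x(1)^T\Gamma(1,\nu)x(1)<\delta$ for all $\nu$, then $Y$ can be chosen to contain $x(1)$.*

*Proof.* Let $T(a,\nu)$ be the positive part of $G(a,\nu)$. It is Lipschitz, being the projection of $G$ onto the semidefinite cone.

We first show that $T(a,\nu)x(a)\ne0$ whenever $T(a,\nu)$ has rank $j\le m$. Suppose not, and put $H=L(\nu)-tI$. Then $x(a)$ is orthogonal to the $j$ leading eigenvectors of $H-\Gamma$, and $x(a)^THx(a)\ge0$ by (1). Taking the trace of $H$ on these $j+1$ vectors gives

$$\sigma_{j+1}(H)\ge\sigma_j(H-\Gamma)\ge\sigma_{j+1}(H-\Gamma)+\delta.$$

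The second inequality holds because the $(j+1)$st eigenvalue of $H-\Gamma$ is at most $-\delta$. Each remaining eigenvalue of $H$ is at least the corresponding eigenvalue of $H-\Gamma$. Hence $\sigma_{m+1}(H)\ge\sigma_{m+1}(H-\Gamma)+\delta$, contradicting (8).

Next, there are arbitrarily small $e\in\mathbb R^n$ for which

$$s(a,\nu)=T(a,\nu)(x(a)+e)$$

never vanishes. On the compact set where the rank is at most $m$, every small $e$ works. Near any other point, $T$ has an invertible submatrix of order $m+1$. There, the equation $s=0$ expresses $m+1$ coordinates of $e$ as locally Lipschitz functions of the other $n-m-1$ coordinates and the $m$ parameters $(a,\nu)$. The excluded vectors $e$ thus lie in countably many Lipschitz images of subsets of $\mathbb R^{n-1}$, which have measure zero.

As $s$ is a nonzero vector in the range of $T$, we have $s^TGs>0$. We now prolong the family $s$ beyond $a=0$, keeping $G=G(0,\nu)$. First move linearly from $T(x(0)+e)$ to $x(0)+e$, and then linearly to $x(0)$. By (1) and (8), $x(0)^TGx(0)>0$ uniformly in $\nu$, so positivity holds along the second segment when $e$ is small. It holds along the first segment because $GT=T^2\succeq0$. In case (ii), we prolong the family beyond $a=1$ in the same way.

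Normalize the prolonged family to have unit length, and let $b(s)=(s^T\mathcal B_is)_{i=1}^m$. Apply Browder's theorem to

$$(a,\nu)\mapsto\operatorname{Proj}_{D(t)}\big(\nu+b(s(a,\nu))\big).$$

At a fixed point, $\nu$ maximizes $\nu^Tb(s)$ over $D(t)$, so it attains the minimum in (1). Since $s^TGs>0$ and $\Gamma\succeq0$, this minimum exceeds $-\delta$. By (1), $R(s)\ge t-\delta$. Let $Y$ be the image under $s$ of the component given by Browder's theorem. □

**Theorem 6.2.** *Let $\sum_i\mathcal B_i=I$, $\mathcal B_i\succeq0$, $n\ge m+1$ and $\delta>0$. Consider a finite simplicial complex in $\mathcal V$ covering $D(1)$. To each vertex $v$ assign a subspace $E_v$ of dimension at least $m+1$, such that*

$$\sigma_{m+1}(L(\nu)|_{E_v})>\sigma_{m+1}(L(\nu))-\delta \tag{9}$$

*for all $\nu$ in the closed simplices containing $v$. For each simplex $\tau$ let $U_\tau=\sum_{v\in\tau}E_v$. Then, for $0<t\le1$:*

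*(i) Every point of $Z(t)$ is joined within $Z(t-\delta)$ to a point of some $U_\tau$.*

*(ii) If $x$ and $y$ are joined within $Z(t)$, then they are joined within*

$$Z(t-\delta)\cap\bigcup_\tau\big(U_\tau+\operatorname{span}\{x,y\}\big).$$

*Proof.* The sets in the statement are compact and semialgebraic, so their connected components are connected by Lipschitz paths. By compactness, choose $0<c<\delta$ such that (9) holds with a margin greater than $m(m+1)c$.

Let $\theta_v(\nu)$ be the barycentric coordinates of $\nu$, and let $\Pi(\nu)=\sum_v\theta_v(\nu)P_{E_v}$. For $\rho\ge0$ and a matrix $\Pi'\succeq\Pi(\nu)$, consider

$$\Gamma=c\rho(I+\rho\Pi')^{-1}.$$

If $\Pi'\succeq\alpha P_E$ with $\alpha>0$, then $u^T\Gamma u\le c/\alpha$ for all unit vectors $u\in E$, because inversion reverses the semidefinite order. Some $\theta_v(\nu)$ is at least $1/m$, so this form is at most $mc$ on the unit vectors of $E_v$. Together with (9), this gives the first condition in (8).

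We also have $\Gamma\succeq c\rho P_{\ker\Pi'}$. Hence a unit vector $s$ with $s^T(L(\nu)-\Gamma-(t-\delta)I)s>0$ satisfies

$$\operatorname{dist}(s,\operatorname{range}\Pi')^2\le\frac{\max_{\nu'\in D(1)}\|L(\nu')\|+\delta}{c\rho}. \tag{10}$$

(i) Apply Lemma 6.1(i) to a constant path, with $\Pi'=\Pi(\nu)$ and with $a\rho$ in place of $\rho$. Then $\Gamma(0,\nu)=0$, so (8) holds. Letting $\rho\to\infty$ in (10) shows that the component of the given point in $Z(t-\delta)$ comes arbitrarily close to $\bigcup_\tau U_\tau$. Being compact, it meets this set.

(ii) Apply Lemma 6.1(ii) to a path from $x$ to $y$, with $\Pi'=\Pi(\nu)+P_{\operatorname{span}\{x,y\}}$ and fixed $\rho$. Both endpoint conditions hold, because $c<\delta$. We obtain compact connected sets $Y_\rho\subset Z(t-\delta)$ containing $x$ and $y$. Along a sequence $\rho\to\infty$ they converge, in the Hausdorff metric, to a connected set. By (10), the limit lies in the stated union. □

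*Remark 6.1.* One may take $E_v=U$ for all $v$. Thus a single subspace $U$ that approximates the convex function $\sigma_{m+1}(L(\nu))$ on $D(1)$ with error less than $\delta$ preserves the heights of the peaks and passes of $R$, at levels in $(0,1]$, to within $\delta$.

Algorithm 1 applies Theorem 6.2 to (PN). If $n\le m$, steps 2–5 are replaced by the choice of the single subspace $\mathbb R^n$.

**Algorithm 1** Lagrangian Guided Roadmap

1. Using the power method, scale $\mathcal A$ so that $\frac12\le\lambda_{max}(\mathcal A)\le1$. Set $\eta=\epsilon/(20m(m+1))$.
2. **for** each vertex $v$ of a simplex of $\mathcal T_\eta$ that meets $D(1)$ **do**
3. Compute orthonormal $u_1,\dots,u_{m+1}$, where $u_j$ maximizes $u^TL(v)u$ to within $\eta$ over the unit vectors orthogonal to $u_1,\dots,u_{j-1}$. Let $E_v$ be their span.
4. **end for**
5. Form the subspaces $U_\tau$.
6. *Starting points.* Take an $\eta$-net of the unit sphere of each $U_\tau$, and scale its points to the boundary of $C$.
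7. *Path from $x$ to $y$.* Take $\eta$-nets of the unit spheres of the spaces $U_\tau+\operatorname{span}\{x,y\}$, including $x/\|x\|$ and $y/\|y\|$. Join points at distance at most $2\eta$ by short arcs. Find a path between these two points that maximizes the smallest value of $R$ at a vertex. Scale it to the boundary of $C$ and connect it radially to $x$ and $y$. If $x=0$, $y=0$ or the graph has no such path, return the segment $[x,y]$.

**Corollary 6.3.** *Fix $m\ge2$. Consider (PN) with $\mathcal A\ne0$, where one product with $\mathcal A$ costs $T_{\mathcal A}$ operations, and let $0<\epsilon,p<\frac12$. With probability at least $1-p$, Algorithm 1 has the following properties.*

*(i) Every feasible $x$ is joined to one of the starting points by a feasible path on which $f\ge f(x)-\epsilon\cdot Opt$.*

*(ii) For any feasible $x$ and $y$, the minimum of $f$ on the returned path is within $\epsilon\cdot Opt$ of the largest such minimum over all feasible paths from $x$ to $y$.*

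*The starting points, and each path, cost $\epsilon^{-O(m^2)}(T_{\mathcal A}+n)\log(n/p)$ real arithmetic operations, up to a factor depending only on $m$.*

*Proof.* The randomized power method finds a unit vector whose Rayleigh quotient is within $\eta$ of the largest eigenvalue of a symmetric matrix of norm at most $\Lambda$. For failure probability $p'$ it uses $O((\Lambda/\eta)\log(n\Lambda/(p'\eta)))$ matrix-vector products [18]. In step 3 we have $\Lambda=O(m)$, and we divide $p$ equally among all the calls.

By interlacing, $u_j^TL(v)u_j\ge\lambda_j(v)-\eta$. Moving from $v$ to a point of an adjacent simplex changes each side of (9) by at most $(m+1)\eta$. Hence (9) holds with $\delta=4(m+1)\eta$.

Since $0\preceq\mathcal A\preceq I$ and $m\max_i\|x_i\|^2\ge1$ on $S$, the function $R$ takes values in $[0,1]$ and is $2(m+1)$-Lipschitz on $S$. Consider a path given by Theorem 6.2(ii). The net points within distance $\eta$ of it form a connected subgraph. Passing to these points loses at most $2(m+1)\eta$ in $R$, and following the arcs loses at most $4(m+1)\eta$ more. The total loss is at most $10(m+1)\eta=\epsilon/(2m)$. The same bound applies when we follow Theorem 6.2(i) and then move to a nearest net point.

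On the boundary of $C$ we have $f=mR$, and moving radially outward does not decrease $f$. The loss in $f$ is therefore at most $\epsilon/2\le\epsilon\cdot Opt$. This proves (i) and (ii) at positive levels. At level zero they are trivial, because $f\ge0$.

There are $O_m(\epsilon^{-(m-1)})$ subspaces, each of dimension at most $m(m+1)+2$. For fixed $m$ the graph thus has $\epsilon^{-O(m^2)}$ vertices, which gives the stated cost. □

**Conclusions.** At a fixed relative resolution, the complexity of the landscape of (QCCQP) is bounded in terms of the number of constraints alone. The exponents for features of all degrees and for the total Betti number are exact. For local maxima we have not closed the gap between the exponents $(m-2)/2$ and $(m-1)/2$. The bounds are exponential in $m$, as Section 5 shows they must be, so they are informative for problems with few large blocks.

## A Proof of Lemma 2.2

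The ring $\mathbb Z_2[z]$ is a principal ideal domain. Hence, if a module is generated by $q$ elements, so is each of its submodules and quotients. This proves (i). It also proves (ii), since in that case $z^aM$ is a quotient of a submodule of $M'$.

For (iii), the image of $z^bM$ in $M''$ is a submodule of $z^bM''$, so it is generated by $n_b(M'')$ elements. Let $F\subset M$ be generated by lifts of these elements. By exactness, $z^bM\subset F+\operatorname{im}M'$. Therefore

$$z^{a+b}M\subset z^aF+\operatorname{im}(z^aM').$$

The right side is generated by $n_b(M'')+n_a(M')$ elements, and hence so is the left side. □
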